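# Bounded Component Analysis of Nonlinear Mixtures: Dependent Sources with Polytopic Support Are Identifiable under Entire Flows of Any Depth

Claude

*Autonomous unpublished manuscript*

*Abstract*—Bounded Component Analysis (BCA) separates dependent sources from linear mixtures by using the shape of their joint support. This article shows that the support also determines a large class of nonlinear mixtures. The class consists of the mixing maps that extend to proper, generically one-to-one entire maps. It contains affine coupling networks of any depth and width with entire activations, such as GELU, and almost all polynomial mixtures with more sensors than sources. Within this class, sources whose support is a finite union of full-dimensional polytopes are identifiable up to an affine map. For hyper-rectangles, only permutation, scale and shift remain. No independence, time structure or auxiliary variable is used. We also characterize the unbounded convex polyhedra for which identifiability fails. For a fixed left-invertible architecture with bounded parameters and a known source polytope, we prove that the global optima of the BCA volume criterion converge at a polynomial rate, given noiseless i.i.d. samples with a density bounded below. If the samples also cover the facets, these optima are perfect separators after finitely many samples. The exponent of the rate necessarily depends on the architecture.

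*Index Terms*—Bounded Component Analysis, Nonlinear Blind Source Separation, Dependent Source Separation, Identifiability, Normalizing Flows, Polytopes.

## I. INTRODUCTION

Blind Source Separation (BSS) aims to recover sources from their mixtures when the mixing system is unknown. Some assumption about the sources has to take the place of training data. Independent Component Analysis (ICA) uses their mutual independence [1].

Boundedness offers an alternative. Pham derived range based ICA criteria for bounded sources [2]. Cruces showed that, for such sources, independence can be weakened to a product structure of the support, and named the approach Bounded Component Analysis (BCA) [3]. Erdogan gave a deterministic formulation in [4], which is our starting point. If the source samples contain the vertices of their bounding hyper-rectangle, then the global maxima of a volume ratio are exactly the perfect separators. Later work weakened the vertex assumption and replaced the hyper-rectangle by other polytopes [5], [6]. All of these results concern linear mixtures.

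For general nonlinear mixtures, even independent sources are not identifiable [7]. The known remedies use auxiliary variables [8], or conditions on the Jacobian such as conformality, sparsity or diversity [9]–[11]. Two results for neural mixing maps avoid both, at the price of conditions on the source density. Kivva et al. treat piecewise affine maps with Gaussian mixture sources [12]. Manring and Huang treat real analytic maps with independent sources whose densities have kinks [13].

The support has also been used in nonlinear problems. References [14], [15] exploit it for post-nonlinear mixtures, where the nonlinearity acts on each sensor separately. References [16], [17] train deep networks so that their outputs have a product support. Two identifiability results are closest to ours. Ahuja et al. [18] treat polynomial mixtures with a coefficient matrix of full column rank. For $p$ sources and a dense polynomial of degree $d$, this takes at least $\binom{p+d}{d}$ sensors, and the sources are then linear functions of the mixtures. Barin-Pacela et al. [19] allow any diffeomorphism, but identify only a quantization of the sources, from a grid of density discontinuities.

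It is therefore natural to ask whether the support alone can identify continuous sources when both the mixing system and the separator are deep nonlinear networks. At first sight it cannot, because a nonlinear map can rearrange the interior of a hyper-rectangle while preserving its boundary. We show that a standard class of networks can never do this exactly, although it approximates all smooth diffeomorphisms: **an entire flow that maps a polytope onto a polytope is affine.** The results are as follows.

- *Identifiability (Theorem 1).* For the admissible mixing maps of Section II, a polytopic support determines the sources up to an affine map. Their distribution on the support is arbitrary. For coupling networks with entire activations, this holds for all weights, and the competing network may be deeper and wider than the true one.
- *Role of boundedness (Theorem 2).* A convex polyhedron admits a nonlinear ambiguity exactly when it splits off a cone as a proper factor. In particular, a product of two or more intervals is free of such ambiguities if and only if all the intervals are bounded.
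- *Volume criterion (Theorem 3).* For a fixed architecture with bounded parameters, the criterion of [4] keeps its perfect separation property when the samples cover the polytope and its facets finely enough. It is Hölder stable when the samples only approach the facets.
- *Short data records (Theorem 4).* For an architecture with $n$ parameters, a contact counting criterion is exact given $n+1$ generic samples on each facet and in the interior.

The main tool is Borel's theorem on sums of exponentials [22]. Its use for holomorphic maps that avoid hyperplanes is classical [24]. The link to source separation is that boundedness yields a positive linear relation among the facet equations, and positivity excludes the cancellations that Borel's theorem would otherwise allow.

Section II gives the setup, and Section III proves identifiability. Sections IV and V treat finite data records. Section VI gives examples that delimit the results, and Section VII concludes.

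*Notation:* See Table I. Throughout, $p\ge2$. The index $j$ refers to facets and $k$ to samples.

| Notation | Meaning |
|---|---|
| real entire map | holomorphic map $\mathbb C^p\to\mathbb C^q$ taking $\mathbb R^p$ into $\mathbb R^q$ |
| polyhedron | finite intersection of closed half-spaces of $\mathbb R^p$, with nonempty interior |
| polytope | bounded polyhedron |
| $F_j$, $\ell_j$ | facet of a polyhedron, and the affine function with unit inward gradient that vanishes on it |
| chamber | connected component of the complement of finitely many hyperplanes in $\mathbb R^p$ |

TABLE I: Notation.

## II. NONLINEAR BOUNDED COMPONENT ANALYSIS SETUP

We consider the following memoryless model.

- The source vector $s\in\mathbb R^p$ has a *polytopic support* $K$, meaning that $K$ is a finite union of polytopes. The BCA case is a hyper-rectangle. Other cases of interest are the simplex and the $\ell_1$ ball. Here $K$ is the actual support, whereas the linear theory needs only its convex hull.
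- The mixtures are $y=f(s)\in\mathbb R^q$, with $q\ge p$. Their support is $f(K)$.
- The mixing map is *admissible*. This means that $f$ is real entire, that $f:\mathbb C^p\to\mathbb C^q$ is proper, and that $f^{-1}(f(x))=\{x\}$ for all $x$ outside some analytic set $E\subsetneq\mathbb C^p$.

An *entire flow*, or simply a *flow*, is a real entire bijection of $\mathbb C^p$ with an entire inverse. It commutes with complex conjugation, so its inverse is also real. Composition with flows on either side preserves admissibility.

Any real entire map with an entire left inverse is admissible. The main examples are the following.

- *Coupling networks.* The layer
$$(x',x'')\mapsto\big(x',\ x''\odot e^{\alpha(x')}+\beta(x')\big)$$
of [20], with componentwise product and exponential, is a flow whenever $\alpha,\beta$ are real entire. They may be any feedforward networks with GELU, erf, sine, exponential or polynomial activations. Every composition of such layers and injective affine layers has an entire left inverse. In the square case, these compositions approximate every $C^2$ diffeomorphism in mean on compact sets [21].
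- *Kerr channels.* In terms of real and imaginary parts, the phase modulation $z_m\mapsto z_m\exp(i\sum_l\kappa_{ml}|z_l|^2)$ is a flow. So is any cascade of such stages and invertible linear stages.
- *Polynomial mixtures.* If $q\ge p+1$ and $d\ge1$, almost every real polynomial map of degree $d$ is admissible.

To verify the last claim, let $F=(f_1,\dots,f_p)$. Outside the zero set of their resultant, the leading forms of $F$ have no common nonzero complex root. Then $F$ is proper, and it is a finite branched covering of $\mathbb C^p$. Almost every $f_{p+1}$ separates the points of a fixed regular fiber. The discriminant of the values of $f_{p+1}$ on the fibers is then a nonzero entire function $D$, and we may take $E=\{D\circ F=0\}$.

We will repeatedly use the identity principle: an analytic subset of $\mathbb C^d$ that contains a nonempty open subset of $\mathbb R^d$ equals $\mathbb C^d$.

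## III. GEOMETRIC APPROACH FOR NONLINEAR IDENTIFIABILITY

### A. Geometric Objects

The first object is the overall map between two explanations of the same mixtures.

**Lemma 1:** Let $f,\hat f:\mathbb C^p\to\mathbb C^q$ be admissible, and let $K,\hat K$ be polytopic supports with $f(K)=\hat f(\hat K)$. Then $f=\hat f\circ h$ for a flow $h$ with $h(K)=\hat K$.

*Proof:* By Remmert's proper mapping theorem, $X=f(\mathbb C^p)$ and $\hat X=\hat f(\mathbb C^p)$ are analytic sets. The analytic set $f^{-1}(\hat X)$ contains $K$, so $X\subset\hat X$. By symmetry, $X=\hat X$.

The fibers of $f$ are compact analytic subsets of $\mathbb C^p$, so they are finite. Thus $X$ is irreducible of dimension $p$. Over the complement of the lower-dimensional set $f(E)\cup\operatorname{Sing}X$, the map $f$ is a holomorphic bijection of manifolds, hence biholomorphic. Therefore $f$ is a normalization of $X$, and so is $\hat f$. Two normalizations of a reduced complex space differ by a biholomorphic map [25, Ch. 8]. This gives $f=\hat f\circ h$ with $h$ biholomorphic on $\mathbb C^p$.

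Let $\hat E$ be the exceptional set of $\hat f$, and take $s\in K$ with $h(s)\notin\hat E$. Since $\hat f(h(s))\in\hat f(\hat K)$, we have $h(s)\in\hat K$. Such points are dense in $K$, so $h(K)\subset\hat K$. In particular, $h$ is real on a real open set, and hence on $\mathbb R^p$. The same argument gives $h^{-1}(\hat K)\subset K$. ∎

If $\hat f$ has an entire left inverse $\hat g$, then $h=\hat g\circ f$ is the usual cascade of mixing system and separator.

The second object is the complex hyperplane spanned by a facet. A small flat piece of the boundary controls this whole hyperplane.

**Lemma 2:** Let $h$ be a flow, and let $\ell,\hat\ell_1,\dots,\hat\ell_N$ be nonconstant real affine functions. Suppose that $\prod_j\hat\ell_j\circ h$ vanishes on a nonempty relatively open subset of the real hyperplane $\{\ell=0\}$. Then, for some $j$ and some real entire $u$,
$$\hat\ell_j\circ h=\pm e^{u}\ell .$$
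In particular, $h$ maps $\{\ell=0\}$ onto $\{\hat\ell_j=0\}$.

*Proof:* Let $H$ and $\hat H_j$ be the complex zero sets of $\ell$ and $\hat\ell_j$. The product vanishes on all of $H$, so one of its factors does. Thus $h(H)\subset\hat H_j$ for some $j$. The set $h(H)$ is closed because $h$ is a homeomorphism. It is open in $\hat H_j$ by invariance of domain. Hence $h(H)=\hat H_j$.

It follows that $\hat\ell_j\circ h$ vanishes exactly on $H$. Its gradient never vanishes, so $(\hat\ell_j\circ h)/\ell$ is entire and has no zeros. This quotient is real on $\mathbb R^p$, so it has the stated form. ∎

Now suppose that a flow $h$ maps a polyhedron $P$ onto a polyhedron $\hat P$ with facet functions $\hat\ell_j$. Apply Lemma 2 to $h^{-1}$ and each facet of $\hat P$, and then compose with $h$. We obtain
$$\hat\ell_j\circ h=e^{u_j}\,\ell_{\pi(j)},\tag{1}$$
where $\ell_{\pi(j)}$ is a facet function of $P$ and $u_j$ is real entire. The sign is positive, as evaluation at an interior point of $P$ shows.

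### B. Identifiability from the Support

We use the following classical result [22], [23, Thm. 1.51].

**Borel's theorem:** Let $a_1,\dots,a_r$ be polynomials, and let $v_1,\dots,v_r$ be entire functions whose pairwise differences are nonconstant. If $\sum_i a_ie^{v_i}\equiv0$, then every $a_i$ is zero.

The cited statement is for one variable. It extends to $\mathbb C^p$ because every point lies on a complex line along which all the differences are nonconstant.

**Proposition 1:** A flow that maps a polytope $P$ onto a polytope $\hat P$ is affine.

*Proof:* Since $\hat P$ is bounded, its unit facet normals, weighted by the facet areas, sum to zero. The same combination of the $\hat\ell_j$ is therefore a positive constant. After rescaling,
$$\sum_j c_j\hat\ell_j\equiv1,\qquad c_j>0\ \text{ for all } j.\tag{2}$$
Composing (2) with the flow $h$ and using (1) gives
$$\sum_j c_j\,\ell_{\pi(j)}\,e^{u_j}-e^{0}\equiv0.\tag{3}$$

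Group the terms of (3) whose exponents differ by constants. Suppose that some group $I$ has a nonconstant exponent $v=u_{j_0}$. This group does not contain the last term. The coefficient of $e^v$ is therefore the affine function
$$\sum_{j\in I}c_j\,e^{u_j-v}\,\ell_{\pi(j)},$$
in which every $u_j-v$ is a real constant. This coefficient is positive in the interior of $P$, contradicting Borel's theorem.

Thus every $u_j$ is constant, and every $\hat\ell_j\circ h$ is affine. The facet normals of $\hat P$ span $\mathbb R^p$, so $h$ is affine. ∎

**Theorem 1:** Let $f,\hat f:\mathbb C^p\to\mathbb C^q$ be admissible, and let $s,\hat s$ have polytopic supports $K,\hat K$. If $f(s)$ and $\hat f(\hat s)$ have the same support, then there is an invertible affine map $A$ such that
$$f=\hat f\circ A,\qquad A(K)=\hat K .$$
If $K$ and $\hat K$ are axis-aligned hyper-rectangles, then $A(s)=D\Pi s+b$, where $D$ is diagonal and $\Pi$ is a permutation matrix. If they are simplices, then $A$ permutes the barycentric coordinates.

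*Proof:* Take $h$ from Lemma 1. Let $\mathcal H$ be the finite set of hyperplanes that contain a $(p-1)$-dimensional piece of $\partial K$. The rest of $\partial K$ lies in finitely many affine subspaces of codimension at least two.

The set $h(\partial K)=\partial\hat K$ lies in finitely many hyperplanes. By Lemma 2, $h$ maps each member of $\mathcal H$ onto a hyperplane. It therefore maps the chambers of $\mathcal H$ onto the chambers of these image hyperplanes.

Choose a chamber $Q$ of $\mathcal H$ that meets the interior of $K$. Removing the subspaces of codimension at least two leaves a dense connected subset of $Q$ that avoids $\partial K$. Hence $\overline Q\subset K$. Both $\overline Q$ and $h(\overline Q)$ are then polytopes, and Proposition 1 shows that $A=h$ is affine.

Finally, an affine bijection between hyper-rectangles matches their edge directions, and one between simplices matches their vertices. ∎

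*Remarks:*

- The polytopic support need not be known, convex or connected.
- The conclusion also holds if the two mixtures have the same distribution after independent centered Gaussian noise is added to each, with unknown and possibly different covariances. Indeed, let $y$ be such a noisy mixture with noise covariance $\Sigma$. Since $f(s)$ is bounded,
$$w^T\Sigma w=\lim_{t\to\infty}2t^{-2}\log\mathbb E\,e^{t\,w^Ty}.$$
Thus the distribution of $y$ determines $\Sigma$. Division of characteristic functions then determines the distribution of $f(s)$.

### C. Extension to Unbounded Domains

The next theorem shows exactly how much boundedness Proposition 1 needs. A *cone* here is a polyhedron invariant under positive scaling, so lines and half-lines are included.

**Theorem 2:** Let $P\subset\mathbb R^p$ be a polyhedron. Some non-affine flow maps $P$ onto a polyhedron if and only if $P$ is affinely equivalent to $P'\times C$, where $C$ is a cone and both factors have positive dimension.

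*Proof:* The flow $(x',x'')\mapsto(x',e^{x'_1}x'')$ preserves $P'\times C$. This proves sufficiency.

For necessity, let $\psi$ be the inverse of the given flow. If the facet normals of $P$ do not span $\mathbb R^p$, then $P$ has a line as a factor, and we are done. So assume that they span. By (1), applied to $\psi$,
$$\ell_j\circ\psi=e^{u_j}\lambda_j$$
with $\lambda_j$ affine. Include the index $j=0$, with $\ell_0=\lambda_0=1$ and $u_0=0$.

Partition the indices into groups $I_0,\dots,I_r$ by equality of the $u_j$ up to constants, with $0\in I_0$. Since $\psi$ is not affine, $r\ge1$. Let $v_a$ be an exponent from $I_a$, and let $W_a=\operatorname{span}\{\ell_j:j\in I_a\}$.

For $w_a\in W_a$, the function $w_a\circ\psi$ is $e^{v_a}$ times an affine function. By Borel's theorem, $\sum_aw_a=0$ forces every $w_a=0$. The space of affine functions is therefore $W_0\oplus\dots\oplus W_r$.

Choose a basis of each $W_a$, including the constant $1$ in that of $W_0$. The other $p$ basis functions form affine coordinates. In these coordinates,
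$$P=P_0\times C_1\times\dots\times C_r,$$
where $C_a$ is a cone of dimension $\dim W_a\ge1$. This proves the claim unless $\dim W_1=p$.

In that remaining case, $\psi=e^{v_1}B$ in these coordinates, with $B$ affine. Since $\psi$ has exactly one zero, $B$ is invertible. For each $x\ne0$, the entire function $t\mapsto t\exp v_1(B^{-1}(tx))$ is injective, hence linear. So $v_1$ is constant on every complex line through $B^{-1}(0)$. This contradicts the choice of $v_1$. ∎

In particular, nonnegativity cannot replace boundedness, since the orthant has non-affine ambiguities.

## IV. VOLUME CRITERION FOR NONLINEAR SEPARATORS

### A. Optimization Setting

A *model family* is a pair of maps $f_\theta(x)$, $g_\theta(y)$ with parameter $\theta\in\mathbb R^n$. Both are real entire jointly in the parameter and the argument, and $g_\theta\circ f_\theta=\mathrm{id}$. A fixed coupling architecture from Section II is an example, with its linear layers written as products of matrix exponentials and zero paddings.

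The sources now lie in a known polytope $P$ with $N$ facets. For BCA we take $P=[-1,1]^p$ and absorb the unknown source ranges into $\theta$. We observe
$$y(k)=f(s(k)),\qquad k=1,\dots,L,$$
where $f=f_{\theta_0}$ and $S=\{s(1),\dots,s(L)\}\subset P$.

A parameter $\theta$ is *feasible* if $f_\theta(P)$ contains every $y(k)$. It is a *perfect separator* if $f=f_\theta\circ A$ for one of the finitely many affine symmetries $A$ of $P$. In that case, the overall map $h_\theta=g_\theta\circ f$ equals $A$.

Let $\Theta$ be a compact cube containing $\theta_0$. We consider the problem
$$\text{minimize}\quad V(\theta)=\operatorname{vol}_p f_\theta(P)\quad\text{over feasible }\theta\in\Theta.\tag{4}$$
A minimizer exists by compactness.

This is the nonlinear form of the criterion in [4]. Suppose that $g_\theta$ is a square separator matrix $W$, followed by the rescaling of the bounding hyper-rectangle of its outputs onto $P$. Then $V$ is the product of the output ranges divided by $|\det W|$. The volume ratio $J_1$ of [4] equals a data dependent constant divided by $V$.

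The vertex assumption of [4] is replaced by the following sample based assumption.

**Assumption $\mathbf A(\delta,\epsilon)$:** Every point of $P$ is within $\delta$ of $S$. Every facet contains a $\delta$-dense subset whose points are within $\epsilon$ of $S$.

The mesh $\delta$ will be a fixed constant. Only the distance $\epsilon$ to the facets has to tend to zero.

### B. Global Optima

We need a Bernstein inequality that is uniform over an analytic family. Inequalities of this kind are known [26], and we include the short proof.

**Lemma 3:** Let $\Phi(\omega,x)$ be entire on $\mathbb C^m\times\mathbb C^d$. Let $\Omega\subset\mathbb C^m$ be compact, and let $Q\subset\mathbb R^d$ be a polytope. There is a constant $C$ such that, for every $\omega\in\Omega$, the function $\Phi(\omega,\cdot)$ is Lipschitz on $Q$ with constant $C\max_Q|\Phi(\omega,\cdot)|$.

*Proof:* Fix $\omega_*\in\Omega$. Let $\mathcal I$ be the ideal of holomorphic germs at $\omega_*$ generated by $\Phi(\cdot,x)$, $x\in Q$. The ring of germs is Noetherian, so finitely many $G_i=\Phi(\cdot,x_i)$ generate $\mathcal I$.

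We use two theorems of Cartan [27, Sec. II.D]. First, $\mathcal I$ is closed under locally uniform limits of entire functions. Second, there are a bounded neighborhood $U$ of $\omega_*$ and a constant $C'$ with the following property. Every entire $G$ with germ in $\mathcal I$ can be written on $U$ as $\sum_ia_iG_i$, with $\sup_U|a_i|\le C'\sup_U|G|$.

Taking difference quotients, the first theorem shows that $\partial_{x_l}\Phi(\cdot,x)\in\mathcal I$ for interior points $x$ of $Q$. These functions are uniformly bounded on $U$. The second theorem then gives
$$|\nabla_x\Phi(\omega,x)|\le C''\sum_i|\Phi(\omega,x_i)|,\qquad\omega\in U.$$
Finitely many such neighborhoods cover $\Omega$. ∎

**Theorem 3:** There are constants $\delta,C,\gamma>0$, depending only on the model family, $\Theta$ and $P$, with the following property. If $\mathbf A(\delta,\epsilon)$ holds, then every minimizer $\theta$ of (4) satisfies
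$$\max_{s\in P}|g_\theta(f(s))-A(s)|\le C\epsilon^\gamma\tag{5}$$
for some affine symmetry $A$ of $P$. If $\mathbf A(\delta,0)$ holds, then the minimizers are exactly the perfect separators in $\Theta$.

*Proof:* We treat $\omega=(\theta,\theta_0)\in\Theta^2$ as the parameter, so that all constants are uniform in $\theta_0$. The positive constants $c,C$ may change from line to line. They do not depend on $\delta$, $\epsilon$ or the number $\tau$ introduced below.

*Step 1: The overall map is a flow.* For feasible $\theta$, the function
$$\Phi(\omega,x)=\sum_{m=1}^q\big(f_\theta(h_\theta(x))-f(x)\big)_m^2\tag{6}$$
vanishes on $S$. Lemma 3 gives $\max_P\Phi\le C\delta\max_P\Phi$. For small $\delta$, this forces $\Phi(\omega,\cdot)\equiv0$, that is, $f=f_\theta\circ h_\theta$.

Consequently, $g_{\theta_0}\circ f_\theta$ is a left inverse of $h_\theta$. It is also a right inverse on the open set $h_\theta(\mathbb C^p)$, and hence everywhere. Thus $h_\theta$ is a flow.

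Put $R=h_\theta^{-1}(P)$, and let $\nu$ be the measure on $\mathbb R^p$ with the positive continuous density $\sqrt{\det(Df^TDf)}$. Then $S\subset R$ and $V(\theta)=\nu(R)$. Since $\theta_0$ is feasible, every minimizer satisfies
$$\nu(R\setminus P)\le\nu(P\setminus R).\tag{7}$$

*Step 2: Minimizers are close to symmetries.* Consider a sequence of minimizers with $\delta\to0$, and a subsequence along which $\omega$ converges. At the limit we still have $f=f_\theta\circ h_\theta$ and $V(\theta)\le V(\theta_0)$. The samples become dense, so also $P\subset R$.

Since $R$ is the closure of its interior, (7) gives $R=P$. By Proposition 1, the limiting overall map is a symmetry of $P$.

It follows that, for any $\tau\in(0,1)$ and all sufficiently small $\delta$, each minimizer has a symmetry $A$ for which $h=A^{-1}\circ h_\theta$ satisfies
$$|h(x)-x|\le\tau,\qquad\|Dh(x)-I\|\le\tau\qquad\text{if }\operatorname{dist}(x,P)\le1.\tag{8}$$
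Note that $R=h^{-1}(P)$.

*Step 3: The facets move by $O(\epsilon)$.* Define
$$\Delta=\max_j\max_{F_j}|\ell_j\circ h|\le\tau.$$
By Lemma 3, $\ell_j\circ h$ is $C\Delta$-Lipschitz on $F_j$. It is also $2$-Lipschitz on $P$ and nonnegative on $S$. Assumption $\mathbf A(\delta,\epsilon)$ therefore gives
$$\ell_j\circ h\ge-\eta\ \text{ on }F_j,\qquad\eta=2\epsilon+C\delta\Delta.\tag{9}$$
We claim that $\Delta\le C\eta$. We may assume $\Delta>\eta$, and we estimate both sides of (7).

For the right side, write $x\in P$ as a convex combination of vertices. The total weight of the vertices outside $F_j$ is at most $C\ell_j(x)$, so $\operatorname{dist}(x,F_j)\le C\ell_j(x)$. The function $\ell_j\circ h-\ell_j$ is $\tau$-Lipschitz on $P$. Hence, for small $\tau$,
$$\ell_j(h(x))\ge\ell_j(x)-\eta-C\tau\,\ell_j(x)\ge\tfrac12\ell_j(x)-\eta.$$
Every point of $P\setminus R$ thus has $\ell_j<2\eta$ for some $j$. This gives $\nu(P\setminus R)\le C\eta$.

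For the left side, (9) and $\Delta>\eta$ show that $\ell_j(h(x^*))=\Delta$ for some $j$ and some $x^*\in F_j$. Let $F_j'$ be $F_j$ shrunk by one half about its centroid, and put
$$G=(1-\lambda)x^*+\lambda F_j'\subset F_j.$$
For a small fixed $\lambda>0$, the $C\Delta$-Lipschitz bound gives $\ell_j\circ h\ge\Delta/2$ on $G$. Moreover, $G$ has area at least $c$, and $\ell_i\ge c$ on $G$ for all $i\ne j$.

For $x\in G$ and $0<t\le\Delta/4$, the point $x_t=x-t\nabla\ell_j$ lies outside $P$. By (8), for small $\tau$,
$$\ell_j(h(x_t))\ge\Delta/2-2t\ge0,\qquad\ell_i(h(x_t))\ge c-t-\tau\ge0\quad(i\ne j).$$
So $x_t\in R$, and $\nu(R\setminus P)\ge c\Delta$. Together with (7), this proves the claim.

Fix $\tau$ as required above. Then take $\delta$ small enough for Steps 1 and 2, and small enough to absorb the last term in $\Delta\le C\epsilon+C\delta\Delta$. We obtain $\Delta\le C\epsilon$.

*Step 4: The facets control the interior.* For each symmetry $A$, consider the real analytic functions
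$$a(\omega)=\int_P\Phi+\sum_j\int_{F_j}(\ell_j\circ A^{-1}\circ h_\theta)^2,\qquad b(\omega)=\int_P|h_\theta-A|^2 .$$
Suppose that $a(\omega)=0$. As in Step 1, $A^{-1}\circ h_\theta$ is a flow. By Lemma 2, it maps each facet hyperplane onto itself, so it maps $P$ onto the closure of a bounded chamber. It is affine by Proposition 1. It fixes every vertex of $P$, so it is the identity. Hence $b(\omega)=0$.

The Łojasiewicz inequality [28, Thm. 6.4] applies to real analytic functions $a,b$ on a compact cube with $a^{-1}(0)\subset b^{-1}(0)$. It gives $|b|\le C|a|^\kappa$ for some $\kappa>0$. At a minimizer, $a\le C\Delta^2\le C\epsilon^2$. The maps $h_\theta-A$ are uniformly bounded and uniformly Lipschitz on $P$, so
$$\max_P|h_\theta-A|^{p+2}\le Cb\le C\epsilon^{2\kappa}.$$
This proves (5).

If $\epsilon=0$, then (5) and Step 1 show that every minimizer is a perfect separator. All perfect separators are feasible and have the same volume, so all those in $\Theta$ are minimizers. ∎

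**Corollary 1:** Let the source vectors be i.i.d. on $P$, with a distribution that dominates a positive multiple of Lebesgue measure on $P$. For all small $\epsilon>0$, (5) holds with probability at least $1-Ce^{-c\epsilon L}$. The separation error is therefore $O(L^{-\gamma})$ in probability. If the distribution also dominates a positive multiple of surface measure on $\partial P$, then every minimizer is a perfect separator with probability at least $1-Ce^{-cL}$.

*Proof:* In the relative interior of each facet, fix finitely many closed $(p-1)$-dimensional balls such that any choice of one point from each is $\delta$-dense in that facet. Fix $p$-dimensional balls in $P$ in the same way. For small $\epsilon$, the inward cylinder of height $\epsilon$ over each facet ball lies in $P$ and has probability at least $c\epsilon$.

Assumption $\mathbf A(\delta,\epsilon)$ holds once $S$ meets all the cylinders and all the interior balls. A union bound gives the first claim. For the second, use the facet balls in place of the cylinders. ∎

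The second case describes saturating sources. For example, it covers any nondegenerate correlated Gaussian vector clipped to $[-1,1]^p$.

## V. EXTENSION TO SHORT DATA RECORDS

The constants in Theorem 3 are not explicit. For sources that reach the facets, a different criterion gives an explicit record length and needs no bound on the parameters. It counts the outputs that touch the boundary:
$$\text{maximize}\quad\#\{k:g_\theta(y(k))\in\partial P\}\quad\text{over feasible }\theta\in\mathbb R^n.\tag{10}$$
The analysis uses a dimension count in the spirit of Sontag [29].

**Lemma 4:** Let $\Phi_k(\theta,x_k)$, $k=0,\dots,n$, be real analytic on $\mathbb R^n\times\mathbb R^{d_k}$. For almost every $(x_0,\dots,x_n)$, there is no $\theta$ such that, for all $k$, $\Phi_k(\theta,x_k)=0$ and $\Phi_k(\theta,\cdot)\not\equiv0$.

*Proof:* If such a $\theta$ exists, each $\Phi_k(\theta,\cdot)$ vanishes to finite order at $x_k$. So there are multi-indices $\alpha_k$ with
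$$\partial_x^{\alpha_k}\Phi_k(\theta,x_k)=0,\qquad\nabla_x\partial_x^{\alpha_k}\Phi_k(\theta,x_k)\ne0.$$
For fixed multi-indices, these conditions define a manifold of codimension $n+1$ in the variables $(\theta,x_0,\dots,x_n)$. Its dimension is $\sum_kd_k-1$, so its projection to the $x$ variables has measure zero. There are only countably many choices of multi-indices. ∎

Call the interior of $P$ and the relative interiors of its $N$ facets the *strata*.

**Theorem 4:** Consider a model family with $n$ parameters. Suppose that each stratum contains at least $n+1$ source samples. Suppose also that, given the assignment of samples to strata, these samples have a joint density with respect to the product of the Lebesgue measures of their strata. Samples on lower-dimensional faces may be arbitrary. Then, almost surely, the maximizers of (10) are exactly the perfect separators.

*Proof:* Apply Lemma 4 to the function (6) at $n+1$ interior samples. Almost surely, every feasible $\theta$ satisfies $f=f_\theta\circ h_\theta$. As before, $h_\theta$ is then a flow.

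For feasible $\theta$, a sample is counted in (10) exactly when $\Psi_\theta=\prod_j\ell_j\circ h_\theta$ vanishes at it. Call a stratum *matched* if $\Psi_\theta$ vanishes on it identically. The interior is never matched. Apply Lemma 4 to every set of $n+1$ samples in the strata, restricting $\Psi_\theta$ to the corresponding affine hulls. Almost surely, for every feasible $\theta$, at most $n$ counted samples lie in unmatched strata.

Let $M$ be the number of source samples on $\partial P$. Every perfect separator attains the value $M$. If some facet is unmatched, the value is at most $M-(n+1)+n<M$. So every maximizer matches all the facets.

By Lemma 2, its overall map permutes the facet hyperplanes. It therefore maps the interior of $P$ onto a chamber. By feasibility of the interior samples, this chamber meets $P$, so it is the interior of $P$. Proposition 1 now shows that $h_\theta$ is a symmetry of $P$. The maximum is thus $M$, and it is attained exactly by the perfect separators. ∎

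For a hyper-rectangle, $(2p+1)(n+1)$ samples placed in this way suffice. The assignment of samples to strata need not be known. The depth of the network enters only through $n$.

## VI. EXAMPLES AND LIMITATIONS

### A. Role of the Assumptions

The map
$$(x_1,x_2)\mapsto\big(x_1+\tfrac14(1-x_1^2)x_2,\ x_2\big)$$
is a polynomial diffeomorphism of $[-1,1]^2$ onto itself. So admissibility cannot be weakened to analyticity together with invertibility on the support. Our results also make no claim for non-entire activations such as tanh or ReLU.

The rotation of $x\in\mathbb R^2$ by the angle $x_1^2+x_2^2$ is a non-affine flow that preserves the unit disc. So the polytopes in Theorem 1 cannot be replaced by arbitrary convex bodies.

### B. Dependence of the Rate on the Architecture

Flows cannot rearrange a polytope exactly, but they can do so approximately. This limits every estimator.

**Proposition 2:** For each integer $r\ge2$, there is a model family of planar polynomial flows $f_t$, $|t|\le1$, with the following property. For $L$ i.i.d. source vectors uniform on $P=[-1,1]^2$, every estimator $\hat f$ satisfies
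$$\min_A\sup_P|\hat f\circ A-f_t|\ge cL^{-1/r}$$
with probability at least $1/4$ for some $t$. Here $A$ ranges over the symmetries of $P$. Consequently, $\gamma\le1/r$ for this family.

*Proof:* Let $X$ be the Hamiltonian vector field of $(1-x_1^2)(1-x_2^2)$, and let $\varphi_t$ be its time-$t$ map near $P$. This map preserves both area and $P$. Its Taylor coefficients in $t$ are polynomials in $x$.

We use the classical approximation by shears [30]. By induction on $m$, we construct a finite composition $f_t$ of maps of the form
$$x\mapsto x+\mu\,t^i(w^Tx)^dw^\perp$$
such that $f_t=\varphi_t+O(t^m)$. For $m=1$, take the identity. Given $f_t$, write
$$f_t^{-1}\circ\varphi_t(x)=x+t^mY(x)+O(t^{m+1}).$$
The field $Y$ is polynomial, and it is divergence free because area is preserved. Its polynomial Hamiltonian is a linear combination of powers of linear forms. So $Y$ is a sum of fields $\mu(w^Tx)^dw^\perp$. Composing $f_t$ with the corresponding shears, with $i=m$, removes the error of order $t^m$.

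Take $m=r$. The mixtures are uniform on $f_t(P)$, which has the same area as $P$ and lies within $O(|t|^r)$ of it. The distributions of the $L$ samples for the parameters $t$ and $0$ are thus within $O(L|t|^r)$ in total variation. This is at most $1/2$ for $t=c'L^{-1/r}$ with $c'$ small.

On the other hand, $f_t=\mathrm{id}+tX+O(t^2)$ is at distance of order $t$ from $f_0=\mathrm{id}$, even after symmetries are allowed. Le Cam's two-point inequality gives the lower bound. The bound on $\gamma$ follows from Corollary 1, whose constants are uniform in $t$. ∎

## VII. CONCLUSION

The principle behind BCA, that the shape of the support can replace independence, extends to nonlinear mixtures. For admissible maps, which include entire coupling networks of any depth, a polytopic support reduces all ambiguity to an affine map. For each fixed architecture with bounded parameters, the volume criterion of the linear theory remains exact when the samples cover the polytope and its facets, and it converges at a polynomial rate when they only approach the facets.

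These statements concern global optima of correctly specified models. We do not claim that such optima can be computed efficiently. Proposition 2 shows that no polynomial rate holds uniformly over architectures.
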